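\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assL}{Assumption L}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\va}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pmin}{P_{\min}}
\DeclareMathOperator{\avar}{AV@R}
\DeclareMathOperator{\conv}{conv}

\title{Dual SDDP beyond nested risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
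The dual SDDP method of da Costa and Lecl\`ere computes deterministic upper
bounds for multistage linear programs with nested polyhedral risk measures.
We extend its Bellman recursion, without enlarging the state, to convex programs
with nested convex risk measures, and to every convex risk measure of the
marginal laws of the accumulated costs, time-consistent or not.
The resulting upper bounds hold with certainty. For a fixed state dimension,
they reach expected accuracy $\varepsilon$ after a number of passes that is
polynomial in the horizon and in $1/\varepsilon$, uniformly over all these risk
measures.

\paragraph{Keywords.}
SDDP, Duality, Law-invariant risk measures, Time inconsistency, Complexity

\paragraph{AMS subject classification.}
90C15, 90C39, 49N15, 91G70
\end{abstract}

\section{Introduction}

Stochastic Dual Dynamic Programming (SDDP) \cite{PP} handles multistage programs
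whose scenario trees are far too large to enumerate, provided that the noises
are independent across stages. Its cuts bound the optimal value from below.
Bounding it from above is harder for a risk-averse decision maker, since an
average of simulated costs no longer estimates the objective.

Risk aversion is usually modelled in one of two ways. Nesting one-step risk
measures preserves the Bellman equations, but the resulting criterion is in
general not a function of the law of the total cost. A law-invariant measure of
the accumulated costs is easier to interpret, but is in general
time-inconsistent. We treat both in a single model.

Let $\va\omega_1,\dots,\va\omega_T$ be independent, with $\va\omega_t=j\in[J]$
having probability $p_{t,j}>0$, and let $\Pmin=\prod_t\min_jp_{t,j}$.
The state at time $t$ belongs to a nonempty compact convex set
$X_t\subset\{x\in\RR^d:\|x\|_1\le R\}$, where $R>0$ and $X_0=\{x_0\}$.
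Once the controls are minimized out, moving from $x$ to $x'$ under outcome $j$
costs $c_{t,j}(x,x')$. Each $c_{t,j}:X_{t-1}\times\RR^d\to[0,+\infty]$ is convex
and lower semicontinuous (lsc), has a closed domain, and its finite values on
$X_{t-1}\times X_t$ are at most $\bar c$.
A \emph{policy} is an adapted process $\va x_t\in X_t$ whose costs
$\va c_t=c_{t,\va\omega_t}(\va x_{t-1},\va x_t)$ are finite. We assume that one
exists, and write $\va S_t=\va c_1+\dots+\va c_t$, with $\va S_0=0$.

A \emph{convex risk measure} is a real-valued, convex, nondecreasing functional
that increases by $s$ when the constant $s$ is added to all its arguments.
We are given convex risk measures $\rho_t$ on $\RR^J$ with $\rho_t(0)=0$, a
number $C\ge0$, and a convex risk measure $\Phi$ on $L^\infty(0,1)^{T+1}$ that
depends only on the marginal laws of its $T+1$ arguments. We study
\begin{subequations}\label{pb}
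\begin{align}
v^\star=\min_{\va x,\va Y}\quad & \va b_0+\Phi(\va Y_0,\dots,\va Y_T)\\
\text{s.t.}\quad
& \va b_t=\max\{-\va Y_t,\ \rho_{t+1}(\va c_{t+1}+\va b_{t+1})\}\quad(t<T),
\qquad \va b_T=-\va Y_T,\label{eq:b}\\
& \va x \text{ is a policy},\quad \va Y\text{ is adapted},\quad 0\le\va Y_t\le C,
\end{align}
\end{subequations}
where $\rho_{t+1}$ acts on $\va\omega_{t+1}$, the past being fixed.
We call $(\va x,\va Y)$ a \emph{plan}. One may view $\va Y_t$ as a cover against
the cost accumulated up to date $t$, $\Phi$ as its price, and $\va b_0$ as the
nested risk of what is left uncovered. Indeed, \eqref{eq:b} reads
\begin{equation}\label{eq:snell}
\va S_t+\va b_t=\max\{\va S_t-\va Y_t,\ \rho_{t+1}(\va S_{t+1}+\va b_{t+1})\}.
\end{equation}
Problem \eqref{pb} contains the following cases.
\begin{enumerate}
\item[(a)] If $C=0$, the objective is the nested risk
$\rho_1(\va c_1+\rho_2(\va c_2+\cdots))$, plus the constant $\Phi(0)$.
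\item[(b)] If every $\rho_t$ is the maximum and $C=T\bar c$, the problem is to
minimize $\Phi(\va S_0,\dots,\va S_T)$ over policies. Indeed, $\va b_0$ is then
the largest value of $\va S_t-\va Y_t$ over dates and scenarios, so the objective
is at least $\Phi(\va S)$, with equality for $\va Y=\va S$. This covers
\emph{every} law-invariant convex risk measure of the total cost.
\item[(c)] If $\Phi$ depends only on $\va Y_T$, one may take $\va Y_t=C$ for
$t<T$. The objective is the nested risk of $\va S_T-\va Y_T$ plus
$\Phi(\va Y_T)$, a risk-sharing problem in the sense of \cite{BEK}.
\end{enumerate}

In case (a), deterministic upper bounds come from inner approximations
\cite{PMF,BDZ} or from running SDDP on a dual recursion, as was first done for
risk-neutral problems \cite{LCCLP,GSC}. Da Costa and Lecl\`ere \cite{CL} treat
linear data and polyhedral coherent $\rho_t$. They decompose the dual in time,
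with a state $(\pi,\gamma)\in\RR^d\times\RR_+$, and express its value functions
through the coperspectives of the primal ones \cite[Proposition~5]{CL}.
They obtain converging bounds, without a rate.
For primal methods and fixed $d$, iteration bounds polynomial in $T$ are known
under deterministic node selection \cite{Lan,ZS}, also for nested coherent risk
measures \cite{ZS2}, and under random sampling in the risk-neutral case
\cite{Lec}.

Less is available in case (b). Guigues and R\"omisch \cite{GR} treat spectral
measures with a piecewise constant spectrum by carrying one threshold per jump
and per date in the state, which makes the above bounds exponential in the number
of thresholds. The thresholds can instead be optimized in an outer problem
\cite{MY,BG,ChL}, but this requires the risk measure to be an infimum of
expectations. Using a density as the extra state goes back to \cite{PfP,Chow}
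for $\avar$. It is inexact for general Markov decision processes \cite{Hau},
and was developed in \cite{BRT} for optimized certainty equivalents of
controlled diffusions. We know of no published method giving converging
deterministic upper bounds, at polynomial cost, throughout case~(b).
Our aim is to show that the dual state of \cite{CL} is enough for this, and for
all of Problem~\eqref{pb}.

\paragraph{Contributions}
We i) decompose the dual of \eqref{pb} in time, with $d+1$ state variables
whatever the risk measures, and with no constraint qualification;
ii) identify the dual value functions as conjugates, in a result that contains
\cite[Proposition~5]{CL} (Theorem~\ref{th:dual});
iii) give, under a Lipschitz assumption, a dual SDDP algorithm whose upper bound
is always valid; and
iv) bound its error, by an estimate that involves neither $\Phi$ nor the
$\rho_t$ and depends on the noise only through $\log(1/\Pmin)$
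(Theorem~\ref{th:main}).

\section{Time decomposition of the dual}

\subsection{The dual of an end-of-horizon AV@R}

A special case explains the construction. For $\alpha\in(0,1]$, let
$\avar_\alpha(\va Z)$ be the mean over $(0,\alpha)$ of the nonincreasing
quantile function of $\va Z$. Then \cite{RU,FS}
\begin{equation}\label{eq:RU}
\avar_\alpha(\va Z)=\min_{u\in\RR}\Big\{u+\frac1\alpha\EE(\va Z-u)_+\Big\}
=\max\Big\{\EE[\va\gamma\va Z]:0\le\va\gamma\le\frac1\alpha,\ \EE\va\gamma=1\Big\},
\end{equation}
and the minimum is attained at a quantile of order $1-\alpha$.
Take $\va Z=\va S_T$ and let $\va\gamma_t$ be the conditional expectation of
$\va\gamma$ at time $t$. Then $\EE[\va\gamma\va S_T]=\sum_t\EE[\va\gamma_t\va c_t]$.
The constraints on $(\va\gamma_t)$ are a one-step martingale condition and a
bound at each leaf, so $\va\gamma_t$ can serve as a state. If the objective also
weighs each $\va S_t$ by some $\va\theta_t$, the weight of $\va c_t$ becomes the
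conditional expectation of $\sum_{s\ge t}\va\theta_s$. This is still one scalar,
of which a part $\va\theta_t$ is spent at date $t$.

For a general $\Phi$, the dual penalty bears on the \emph{laws} of the
$\va\theta_t$, and ties all the nodes of the tree together. We first remove this
coupling.

\subsection{Law-invariant risk measures and loss functions}

Write $\va Z\preceq\va Z'$ if $\avar_\alpha(\va Z)\le\avar_\alpha(\va Z')$ for
all $\alpha\in(0,1]$. By the Kusuoka representation, every law-invariant convex
risk measure on $L^\infty(0,1)$ is nondecreasing for $\preceq$; see \cite{JST}
and \cite[Section~4.5]{FS}. The same holds for $\Phi$ in each argument.
To see this, fix the other arguments and let $A$ be a sublevel set that is
neither empty nor the whole space. It is convex, law invariant, stable under
decrease, and closed, as $\Phi$ is $1$-Lipschitz. Hence
$\va Z\mapsto\inf\{s:\va Z-s\in A\}$ is a law-invariant convex risk measure that
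is nonpositive exactly on $A$, and $\va Z\preceq\va Z'\in A$ implies $\va Z\in A$.

Fix $\nu\in(0,1)$ and levels $1=\alpha_1>\dots>\alpha_m>\alpha_{m+1}=0$ such that
$\alpha_m\le\Pmin$ and $\alpha_{i+1}\ge(1-\nu)\alpha_i$ for $i<m$. The algorithm
will use
\begin{equation}\label{eq:grid}
\alpha_i=(1-\nu)^{i-1}\quad(i\in[m]),\qquad m=1+\lceil\nu^{-1}\ln(1/\Pmin)\rceil .
\end{equation}
We call the levels \emph{complete} if they include the probability of every
nonempty set of scenarios. Let
$a(\va Y)=(\avar_{\alpha_i}(\va Y_t))_{t,i}\in\RR^{(T+1)\times m}$, let $\cW$ be
the probability simplex of this space, and let
\[
\cU=\{u\in\RR^{(T+1)\times m}:0\le u_{t,1}\le\dots\le u_{t,m}\le C\text{ for all }t\}.
\]
We also view $q\in\cU$ as $T+1$ random variables on $(0,1]$, with $q_t$ equal to
$q_{t,i}$ on $(\alpha_{i+1},\alpha_i]$. On $\cU$, the function $\Phi$ is then
convex and $a$ is linear.

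\begin{lemma}\label{lem:grid}
Let $\va Y$ be adapted, with values in $[0,C]$.
\begin{enumerate}
\item[(i)] Some $q\in\cU$ satisfies $a(q)=a(\va Y)$ and $\Phi(q)\le\Phi(\va Y)$.
\item[(ii)] Every $q\in\cU$ satisfies
$\Phi(\va Y)\le\Phi(q)+\max_{t,i}(a(\va Y)-a(q))_{t,i}+\nu C$.
For complete levels the term $\nu C$ can be dropped.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q_{t,i}$ be the mean over $(\alpha_{i+1},\alpha_i]$ of the nonincreasing
quantile function of $\va Y_t$. Then $\alpha\mapsto\alpha\avar_\alpha(q_t)$ is
the piecewise linear interpolant, at the levels, of the concave function
$\alpha\mapsto\alpha\avar_\alpha(\va Y_t)$. So $a(q)=a(\va Y)$ and
$q_t\preceq\va Y_t$.

(ii) Let $s$ be the maximum, and let $\alpha\in(\alpha_{i+1},\alpha_i]$.
If $i<m$, then $\va Y_t\ge0$ gives
$\avar_{\alpha_i}(\va Y_t)\ge(1-\nu)\avar_\alpha(\va Y_t)$. If $i=m$, both
$\avar_{\alpha_i}(\va Y_t)$ and $\avar_\alpha(\va Y_t)$ equal $\max\va Y_t$.
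In either case
\[
\avar_\alpha(\va Y_t)\le\avar_{\alpha_i}(\va Y_t)+\nu C
\le\avar_{\alpha_i}(q_t)+s+\nu C\le\avar_\alpha(q_t)+s+\nu C .
\]
Thus $\va Y_t\preceq q_t+s+\nu C$ for all $t$. For complete levels,
$\alpha\avar_\alpha(\va Y_t)$ is itself affine between consecutive levels, so
$\va Y_t\preceq q_t+s$.
\end{proof}

For thresholds $u\in\cU$ and weights $w\in\cW$, define
\begin{equation}\label{eq:loss}
f^{u,w}_t(y)=\sum_{i=1}^m w_{t,i}\Big(u_{t,i}+\frac{(y-u_{t,i})_+}{\alpha_i}\Big),
\qquad
\beta(w)=\max_{q\in\cU}\ \ip{w}{a(q)}-\Phi(q).
\end{equation}
These loss functions are the ones used for spectral measures in \cite{Pic,BG}.
By \eqref{eq:RU}, for $\va Y$ with values in $[0,C]$,
\begin{equation}\label{eq:minu}
\min_{u\in\cU}\ \sum_t\EE f_t^{u,w}(\va Y_t)=\ip{w}{a(\va Y)},
\end{equation}
and the array of quantiles of $\va Y$ is a minimizer for all $w$ at once.

For a function $f$ on $[0,C]$, let $f^*(\theta)=\max_{0\le y\le C}\theta y-f(y)$.
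The conjugate of $f_t^{u,w}$ is affine in $u$. Set
$\sigma_{t,i}=\sum_{l\le i}w_{t,l}/\alpha_l$, with $\sigma_{t,0}=0$, and
$\tau_{t,i}(\theta)=\min\{\theta,\sigma_{t,i}\}-\min\{\theta,\sigma_{t,i-1}\}$.
Then, for $\theta\ge0$,
\begin{equation}\label{eq:affine}
-(f_t^{u,w})^*(\theta)=\sum_i\big(w_{t,i}-\tau_{t,i}(\theta)\big)u_{t,i}
-C(\theta-\sigma_{t,m})_+ .
\end{equation}
Indeed, $0\le\tau_{t,i}\le w_{t,i}/\alpha_i$ gives
$w_{t,i}(y-u_{t,i})_+/\alpha_i\ge\tau_{t,i}\cdot(y-u_{t,i})$, and the
$\tau_{t,i}$ sum to $\min\{\theta,\sigma_{t,m}\}$. So $f_t^{u,w}(y)-\theta y$ is
at least the right-hand side on $[0,C]$. Equality holds at $y=u_{t,i}$ if
$\sigma_{t,i-1}\le\theta\le\sigma_{t,i}$, and at $y=C$ if $\theta>\sigma_{t,m}$.

\subsection{The multistage dual recursion}

In the step from $t$ to $t+1$ we write $p_j,c_j$ for $p_{t+1,j},c_{t+1,j}$.
For $\gamma\ge0$, the dual reward is
\begin{equation}\label{eq:g}
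g_t\big(\pi,\gamma;(\pi^j,\gamma^j)_j\big)=\inf\Big\{
\gamma\,\rho_{t+1}\big((c_j(x,x^j)+b^j)_j\big)-\ip{\pi}{x}
+\sum_jp_j\big(\ip{\pi^j}{x^j}-\gamma^jb^j\big)\Big\},
\end{equation}
where the infimum runs over $x\in X_t$, $b^j\in\RR$ and $x^j\in\RR^d$ with
$c_j(x,x^j)<\infty$ for all $j$. This set is nonempty because a policy exists.
As an infimum of linear functions, $g_t$ is concave.

Let $f=(f_0,\dots,f_T)$ be continuous convex functions on $[0,C]$. We define
\begin{equation}\label{eq:B}
\cB_t^f(h)(\pi,\gamma)=
\sup_{\substack{0\le\theta\le\gamma\\ \pi^j\in\RR^d,\ \gamma^j\ge0}}
-f_t^*(\theta)+g_t\big(\pi,\gamma-\theta;(\pi^j,\gamma^j)_j\big)
+\sum_jp_j\,h(\pi^j,\gamma^j),
\end{equation}
and the dual value functions on $\RR^d\times\RR_+$ by
\begin{equation}\label{eq:rec}
D_T^f(\pi,\gamma)=-f_T^*(\gamma)-\max_{x\in X_T}\ip{\pi}{x},
\qquad D_t^f=\cB_t^f(D_{t+1}^f).
\end{equation}
We write $D_t^{u,w}$ when $f=f^{u,w}$. This recursion is risk neutral, and its
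state does not grow with $m$.

\subsection{Bounds on the dual state}

Section~\ref{sec:operator} needs no further hypothesis. For the algorithm we use
the following one, which plays the role of the Lipschitz compactification in
\cite{CL}.

\begin{assL}
Each $c_{t,j}$ is finite on $X_{t-1}\times\RR^d$ and, for some $L>0$, is
$L$-Lipschitz in its second argument for $\|\cdot\|_1$.
\end{assL}

Under this assumption, any point with a finite objective in \eqref{eq:B} satisfies
\begin{equation}\label{eq:state}
\theta+\sum_jp_j\gamma^j=\gamma,\qquad \|\pi^j\|_\infty\le L\gamma^j .
\end{equation}
For the equality, add the same constant to every $b^j$ in \eqref{eq:g}. For the
inequality, replace $(x^j,b^j)$ by $(x^j+z,\,b^j-L\|z\|_1)$. The first term does
not increase, and the last one changes by $p_j(\ip{\pi^j}{z}+L\gamma^j\|z\|_1)$,
which must therefore be bounded below in $z$.

Starting from $\gamma_0=1$, we get $\gamma_t\le1/\Pmin$. This bound is exponential
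in $T$, and so may be the slopes of $f_t^{u,w}$. Since $D_t^f$ is not homogeneous,
the state cannot be rescaled as in \cite{CL}, and estimates based on diameters
and Lipschitz constants \cite{Lan,ZS,Lec} would not be polynomial.

\begin{remark}\label{rk:reg}
Under relatively complete recourse, Assumption L is obtained by the usual
regularization \cite{LCCLP,ZS}: replace $c_{t,j}(x,\tilde x)$ by
$\min_{x'\in X_t}c_{t,j}(x,x')+L\|x'-\tilde x\|_1$, and $\bar c$ by
$\bar c+2LR$. This leaves $v^\star$ unchanged in two situations.
The first is when $C=0$ and the cost-to-go functions are $L$-Lipschitz on the
$X_t$, since they then solve both Bellman equations.
The second, for any $C$, is when for all $x',\tilde x\in X_t$ each policy from
$\tilde x$ can be matched by one from $x'$ whose accumulated costs are larger by
at most $L\|x'-\tilde x\|_1$, at every date and in every scenario. By backward
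induction, every regularized policy is then dominated, in accumulated costs, by
an original one, and $\va b_0$ is nondecreasing in $\va S$ by \eqref{eq:snell}.
For linear programs, Hoffman's error bound gives this second property for some $L$.
\end{remark}

\section{The dual Bellman operator}\label{sec:operator}

\subsection{One-step Fenchel duality}

For a nonempty compact convex set $\cE\subset\RR^d\times\RR^2$, let
$h_\cE(\pi,\gamma)=\min_{(x,b,r)\in\cE}\,r+\gamma b-\ip{\pi}{x}$.

\begin{lemma}\label{lem:step}
For $t<T$ and $\gamma\ge0$, the number $\cB_t^f(h_\cE)(\pi,\gamma)$ is the value of
\begin{equation}\label{eq:primal}
\begin{aligned}
\min\quad & f_t(y)+\sum_jp_jr^j
+\gamma\max\big\{-y,\ \rho_{t+1}\big((c_j(x,x^j)+b^j)_j\big)\big\}-\ip{\pi}{x}\\
\text{s.t.}\quad & x\in X_t,\quad y\in[0,C],\quad
(x^j,b^j,r^j)\in\cE,\quad c_j(x,x^j)<\infty\qquad\forall j .
\end{aligned}
\end{equation}
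Under Assumption L, this value is finite, and both \eqref{eq:B} and
\eqref{eq:primal} have optimal solutions.
\end{lemma}

\begin{proof}
Write \eqref{eq:primal} as the minimum of $\Gamma+G$ over $z=(y,(x^j,b^j)_j)$.
Here $\Gamma(z)$ is the minimum of the first two terms over the $r^j$, subject to
$y\in[0,C]$ and $(x^j,b^j,r^j)\in\cE$. Likewise, $G(z)$ is the minimum of the last
two terms over the $x\in X_t$ with finite costs. Both functions are proper and
convex. They are lsc because $\cE$ and $X_t$ are compact, the $c_j$ are lsc with
closed domains, and $\rho_{t+1}$ is continuous and nondecreasing.

The domain of $\Gamma$ is compact, so its conjugate is finite everywhere.
Fenchel's theorem \cite[Theorem~31.1]{Roc} then gives
\[
\min(\Gamma+G)=\sup_{\ell\text{ linear}}\ \inf(\Gamma-\ell)+\inf(G+\ell).
\]
By the same theorem, the supremum is attained if $G$ is finite everywhere, which
is the case under Assumption L.
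Write $\ell(z)=\theta y+\sum_jp_j(\ip{\pi^j}{x^j}-\gamma^jb^j)$. Then
$\inf(\Gamma-\ell)=-f_t^*(\theta)+\sum_jp_jh_\cE(\pi^j,\gamma^j)$.
For real $s$, the infimum over $y\in\RR$ of $\gamma\max\{-y,s\}+\theta y$ is
$(\gamma-\theta)s$ if $0\le\theta\le\gamma$, and $-\infty$ otherwise. So
$\inf(G+\ell)$ is $g_t(\pi,\gamma-\theta;(\pi^j,\gamma^j)_j)$ in the first case
and $-\infty$ in the second. It is also $-\infty$ if some $\gamma^j<0$, as one
sees by letting $b^j\to-\infty$.
\end{proof}

\subsection{Conjugate value functions and the optimal value}

A plan \emph{from $(t,x)$}, with $x\in X_t$, is defined as in \eqref{pb} on the
dates $t,\dots,T$, with $\va x_t=x$. The plans from time $t$, with $x$ free, form
a nonempty compact convex set. On this set $\va b_t$ is a convex lsc function
with values in $[-C,(T-t)\bar c]$, by backward induction in \eqref{eq:b}. Let
\[
W_t^f(x,\gamma)=\min\Big\{\gamma\,\va b_t+\sum_{s\ge t}\EE f_s(\va Y_s):
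\text{ plans from }(t,x)\Big\},
\]
with value $+\infty$ if there is no such plan.

Let $\cE_t$ be the set of $(x,b,r)$ for which some plan from $(t,x)$ satisfies
$\va b_t\le b\le T\bar c$ and
$\sum_{s\ge t}\EE f_s(\va Y_s)\le r\le\sum_{s\ge t}\max f_s$.
It is nonempty, compact and convex, and
$h_{\cE_t}(\pi,\gamma)=\min_xW_t^f(x,\gamma)-\ip{\pi}{x}$ for $\gamma\ge0$.
In particular $h_{\cE_T}=D_T^f$ for $\gamma\ge0$. By independence, a plan from
$(t,x)$ consists of a number $y$ and, for each $j$, a state $x^j$ of finite cost
together with a plan from $(t+1,x^j)$. The objective of \eqref{eq:primal} is
nondecreasing in $(b^j,r^j)$, so its value for $\cE=\cE_{t+1}$ is
$h_{\cE_t}(\pi,\gamma)$. Lemma~\ref{lem:step} and backward induction give
$D_t^f=h_{\cE_t}$, which is the first part of the next theorem.

\begin{theorem}\label{th:dual}
\begin{enumerate}
\item[(i)] For all continuous convex $f_0,\dots,f_T$, all $t$ and all $\gamma\ge0$,
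\[
D_t^f(\pi,\gamma)=-\max_x\ \big\{\ip{\pi}{x}-W_t^f(x,\gamma)\big\}.
\]
\item[(ii)] The function $\Psi(u,w)=D_0^{u,w}(0,1)-\beta(w)$ is convex in
$u\in\cU$ and concave in $w\in\cW$, and there is $u^\star\in\cU$ such that
\[
v^\star-\nu C\ \le\ \max_{w\in\cW}\min_{u\in\cU}\Psi(u,w)\ \le\
\max_{w\in\cW}\Psi(u^\star,w)\ \le\ v^\star .
\]
For complete levels, $v^\star=\max_w\min_u\Psi(u,w)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (ii)]
By (i), $D_0^{u,w}(0,1)$ is the minimum over plans of
$\va b_0+\sum_t\EE f_t^{u,w}(\va Y_t)$. This expression is jointly convex in the
plan and $u$, and affine in $w$. As $\beta$ is convex, $\Psi$ is convex--concave.

Take an optimal plan for \eqref{pb}. Let $u^\star$ be the array of quantiles of
its $\va Y$, and let $q$ be given by Lemma~\ref{lem:grid}(i). For every $w$,
\[
D_0^{u^\star,w}(0,1)\le\va b_0+\ip{w}{a(q)}\le\va b_0+\Phi(q)+\beta(w)
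\le v^\star+\beta(w).
\]
For the lower bound, \eqref{eq:loss} and \eqref{eq:minu} give
\[
\min_u\Psi(u,w)=\min_{\text{plans},\ q\in\cU}\ \va b_0+\Phi(q)+\ip{w}{a(\va Y)-a(q)}.
\]
The function being minimized is convex and lsc on a compact convex set, and is
affine in $w$. By the minimax theorem, $\max_w\min_u\Psi$ is the minimum of
$\va b_0+\Phi(q)+\max_{t,i}(a(\va Y)-a(q))_{t,i}$.
Lemma~\ref{lem:grid}(ii) concludes.
\end{proof}

\begin{remark}
Take $C=0$ and $f=0$, and let $V_t$ be the nested cost-to-go function, equal to
$+\infty$ outside $X_t$. Then $W_t^f(\cdot,\gamma)=\gamma V_t$, so $-D_t^f$ is the
coperspective of $V_t$. Moreover $y$ plays no role in \eqref{eq:primal}, and the
proof of Lemma~\ref{lem:step} without $y$ shows that one can fix $\theta=0$.
For linear data (with costs shifted to be nonnegative), boxes $X_t$ and
polyhedral $\rho_t$, dualizing the linear program \eqref{eq:g} turns
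\eqref{eq:rec} into the recursion of \cite[Section~2.3]{CL}, in the variables
$(p_j\pi^j,p_j\gamma^j)$. Part (i) is then \cite[Proposition~5]{CL}, where the
box constraint appears as an inf-convolution.
\end{remark}

\section{Algorithm and examples}

From now on Assumption L holds and the levels are given by \eqref{eq:grid}.
We describe the algorithm and state its guarantee, whose proof is in the appendix.

\subsection{A dual algorithm whose cuts carry laws}

The losses $f$ change during the computation, and the cuts should survive these
changes. We therefore store laws in place of intercepts, as in distributional
dynamic programming \cite{BDR}. A \emph{record} at time $t$ is a triple
$(x,b,\mu)$, where $x\in X_t$, $b\in[-C,(T-t)\bar c]$, and $\mu=(\mu_s)_{s\ge t}$
consists of finitely supported probabilities on $[0,C]$. It is \emph{valid} if
some plan from $(t,x)$ satisfies
\[
\va b_t\le b\quad\text{and}\quad\EE\varphi(\va Y_s)\le\int\varphi\,d\mu_s
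\quad\text{for all $s\ge t$ and all continuous convex $\varphi$.}
\]
Let $f(\mu)=\sum_{s\ge t}\int f_s\,d\mu_s$. By Theorem~\ref{th:dual}(i), the
\emph{cut} $f(\mu)+\gamma b-\ip{\pi}{x}$ of a valid record lies above $D_t^f$,
whatever $f$ is.

We keep a finite pool $\cP_t$ of records, and denote by $\D_t$ the minimum of
their cuts for the current $f$. Initially $\cP_t$ holds the single record
$(x,(T-t)\bar c,(\delta_0,\dots,\delta_0))$, where $x\in X_t$ is arbitrary and
$\delta_y$ is the Dirac mass at $y$.

For $t<T$, the \emph{stage problem} at $(\pi,\gamma)$ is \eqref{eq:B} with
$h=\D_{t+1}$. By Lemma~\ref{lem:step}, it is the dual of \eqref{eq:primal} with
$(x^j,b^j,\mu^j)\in\conv\cP_{t+1}$ and $r^j=f(\mu^j)$. Solving this pair gives
dual variables $\theta,(\pi^j,\gamma^j)_j$ and the new record
\begin{equation}\label{eq:record}
\Big(x,\ \max\big\{-y,\rho_{t+1}\big((c_j(x,x^j)+b^j)_j\big)\big\},\
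\big(\delta_y,\textstyle\sum_jp_j\mu^j\big)\Big).
\end{equation}
For $t=T$, the stage problem is to minimize $f_T(y)-\gamma y-\ip{\pi}{x}$ over
$X_T\times[0,C]$. It gives $\theta=\gamma$ and the record $(x,-y,\delta_y)$.
In both cases the new cut, evaluated at $(\pi,\gamma)$, equals the value of the
stage problem. Ties are broken by any deterministic rule.

The saddle point of $\Psi$ is approached by exponential weights, as in \cite{FrS}.
For a polytope $P$ and a vector $z$, let $\mathrm{EW}_P(z)$ be the mean of the
vertices $e$ of $P$ with weights proportional to $\exp(-\eta\ip{z}{e})$, where
$\eta=C^{-1}\sqrt{2(T+1)\ln(m+1)/K}$ and $K$ is the number of rounds
(any $\eta$ will do if $C=0$). Since $\cU$ is a product of $T+1$ simplices with
at most $m+1$ vertices each, $\mathrm{EW}_\cU$ is computed date by date.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{mesh $\nu$, number of rounds $K$, number of passes per round $N$}
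\KwResult{an upper bound $U$ on $v^\star$}
\For{$k=1$ \KwTo $K$}{
  $u^k\leftarrow\mathrm{EW}_\cU\big(\sum_{l<k}\hat\xi^l\big)$ and
  $w^k\leftarrow\mathrm{EW}_\cW\big(\sum_{l<k}(a(q^l)-\hat a^l)\big)$\;
  Let $q^k\in\cU$ attain $\beta(w^k)$, and evaluate all cuts with $f=f^{u^k,w^k}$\;
  \For(\tcp*[f]{forward pass}){$n=1$ \KwTo $N$}{
    $(\pi_0,\gamma_0)\leftarrow(0,1)$\;
    \For{$t=0$ \KwTo $T$}{
      Solve the stage problem at $(\pi_t,\gamma_t)$, set $\theta_t\leftarrow\theta$,
      and add the new record to $\cP_t$\;
      \If{$t<T$}{
        Draw $j$ with probability proportional to
        $p_j\big(1+\gamma^j+\sum_{s\le t}\theta_s\big)$\;
        $(\pi_{t+1},\gamma_{t+1})\leftarrow(\pi^j,\gamma^j)$\;
      }
    }
    $\xi_{t,i}\leftarrow2\big(w^k_{t,i}-\tau_{t,i}(\theta_t)\big)\big/
    \big(1+\sum_{s=0}^T\theta_s\big)$ for all $t,i$, with $\tau$ computed from $w^k$\;
  }
  Let $\hat\xi^k,\hat b^k,\hat a^k$ be the means of $\xi,b,a(\mu)$ over the $N$
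  passes, where $(x_0,b,\mu)$ is the record that the pass added to $\cP_0$\;
}
Let $\bar b,\bar a,\bar q$ be the means of $\hat b^k,\hat a^k,q^k$ over the $K$ rounds\;
\Return $U=\bar b+\Phi(\bar q)+\max_{t,i}\big(\bar a-a(\bar q)\big)_{t,i}+\nu C$\;
\caption{Dual SDDP for Problem \eqref{pb}}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} differs from the one in \cite{CL} in three respects.
\begin{itemize}
\item The dual stage problem has one more scalar variable, $\theta$.
\item The state is not normalized. The sampling rule mixes the reference
probabilities with the dual weights, which keeps the gradient estimate $\xi$
bounded however small the levels $\alpha_i$ are.
\item The risk measure $\Phi$ enters through one convex program per round, in
$(T+1)m$ variables. It is only evaluated on laws with at most $m$ atoms.
\end{itemize}

\begin{theorem}\label{th:main}
Suppose that Assumption L holds, and let $M=2C+T\bar c+2LR$ and
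$H=\lfloor\log_2(1/\Pmin)\rfloor+2$. For all $\rho_1,\dots,\rho_T$ and $\Phi$,
every run of Algorithm~\ref{alg} returns $U\ge v^\star$, and
\begin{equation}\label{eq:rate}
\EE[U]-v^\star\ \le\ \nu C+C\sqrt{\frac{8(T+1)\ln(m+1)}{K}}
+18(d+1)\,TM\Big(\frac HN\Big)^{\frac2{d+3}} .
\end{equation}
In particular, for $0<\varepsilon\le C$, we have $\EE[U]\le v^\star+\varepsilon$
after $KN$ forward passes, with
\[
\nu=\frac{\varepsilon}{3C},\qquad
K=\Big\lceil72(T+1)\frac{C^2}{\varepsilon^2}\ln(m+1)\Big\rceil,\qquad
N=\Big\lceil H\Big(\frac{54(d+1)TM}{\varepsilon}\Big)^{\frac{d+3}2}\Big\rceil .
\]
If $C=0$, one round of $N$ passes suffices, for any $\varepsilon>0$.
\end{theorem}

For equiprobable outcomes $H\le T\log_2J+2$, whereas the tree has $J^T$
scenarios. Since $U-v^\star\ge0$, Markov's inequality shows that the best of $n$
independent runs is within $2\varepsilon$ of $v^\star$ with probability at least
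$1-2^{-n}$. Runs with $\varepsilon=2^{-n}$ have summable expected errors, so their
bounds converge to $v^\star$ almost surely.

\begin{remark}
The proof shows that $U$ bounds the objective of a specific plan, which can be
executed without building the tree. Let each record keep the coefficients of the
convex combinations used in \eqref{eq:record}, and let each initial record point
to the next one. A probability vector on $\cP_t$ gives $(\va x_t,\va Y_t)$ by
averaging. Once $\va\omega_{t+1}$ is observed, the stored coefficients map it to a
probability vector on $\cP_{t+1}$. For nested linear problems, policies with such
a guarantee are studied in \cite{MCL}.
\end{remark}

\subsection{Examples}

We give three instances of case (b). All have the same stage problems, up to the
current $f$, and satisfy the same estimate \eqref{eq:rate}.

\emph{Risk of the total cost.} Take $\Phi(\va Y)=\rho(\va Y_T)$, where $\rho$ is
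for instance a spectral measure with any spectrum, an entropic measure, or the
mean--semideviation $\EE\va Z+\EE(\va Z-\EE\va Z)_+$. The last one is not an
infimum of expectations, because it is not concave in the law: the semideviation
equals $3/16$ for both $\frac34\delta_1+\frac14\delta_0$ and
$\frac34\delta_1+\frac14\delta_2$, and $1/8$ for their even mixture.
A minimization over loss functions alone therefore cannot represent it.

\emph{Risk at intermediate dates.} Take for $\Phi$ a convex combination of
law-invariant convex risk measures of the $\va Y_t$. This includes the criteria
of \cite{GR}. The state has dimension $d+1$, whatever the number of dates and of
jumps in the spectra.

\emph{Stochastic dominance.} Given bounded benchmarks $\va B_t$, take
\[
\Phi(\va Y)=\max_{t\ge1}\ \sup_{0<\alpha\le1}\
\avar_\alpha(\va Y_t)-\avar_\alpha(\va B_t).
\]
Then $v^\star$ is the least $s$ such that some policy satisfies
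$\va S_t\preceq\va B_t+s$ at every date $t\ge1$. An output $U\le0$ certifies that
all these dominance constraints can be met together.

Theorem~\ref{th:main} is a worst-case count of stage problems solved exactly.
It is exponential in $d$, we do not claim that its exponents are optimal, and we
have not tested the method numerically.

\appendix
\section{Convergence of the dual algorithm}

We prove Theorem~\ref{th:main}. The idea of summing residuals along a sampled path
and charging them to a bounded potential comes from \cite{Efr}, and was brought to
SDDP in \cite{Lec}. Here the path is drawn under a change of measure, the
comparison is with a different loss function, and the state space is
exponentially large.

\subsection{Validity of the bound}

The initial records are valid: take any policy and $\va Y=0$. A convex combination
of valid records is valid, as the same combination of their plans shows, since
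$\va b_t$ and $\EE\varphi(\va Y_s)$ are convex in the plan. The records created at
time $T$ are valid, with $\va Y_T=y$. For \eqref{eq:record}, set $\va Y_t=y$, move
to $x^j$ under outcome $j$, and then follow the plan of $(x^j,b^j,\mu^j)$. The
monotonicity of $\rho_{t+1}$ and the independence of the noises give the required
inequalities. The second component lies in $[-C,(T-t)\bar c]$ because
$x^j\in X_{t+1}$. By induction, all records are valid.

By \eqref{eq:RU}, the plan of a valid record $(x_0,b,\mu)$ satisfies
$a(\va Y)\le a(\mu)$. Average the plans of the $KN$ records added to $\cP_0$. By
convexity, the resulting plan has $\va b_0\le\bar b$ and $a(\va Y)\le\bar a$.
Lemma~\ref{lem:grid}(ii) with $q=\bar q$ shows that its objective is at most $U$.
Hence $v^\star\le U$.

\subsection{One forward pass}

Consider one pass, conditionally on all earlier ones, with current parameters
$(u,w)$. Let $\D_t$ denote the models at the start of the pass. The pool
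$\cP_{t+1}$ is used before it is updated, so the stage problem at time $t$ involves
this $\D_{t+1}$. Let $v_t$ be its value, and let
$\Delta_t=(\D_t(\pi_t,\gamma_t)-v_t)_+$ be the \emph{depth} of the new cut. Set
\[
\kappa_t=\frac{2}{1+\gamma_t+\sum_{s<t}\theta_s},\qquad\text{so that}\qquad
\kappa_0=1,\qquad \kappa_t\le\frac2{1+\gamma_t},\qquad
\kappa_T=\frac2{1+\sum_{s\le T}\theta_s}.
\]
By \eqref{eq:state}, the sampling weights at time $t$ sum to $2/\kappa_t$.
Therefore, if $\va\jmath$ is the branch drawn and $\phi_1,\dots,\phi_J$ are known
before the draw,
\begin{equation}\label{eq:lr}
\EE[\kappa_{t+1}\phi_{\va\jmath}\mid\text{past}]=\kappa_t\sum_jp_j\phi_j .
\end{equation}
In particular $(\kappa_t)$ is a martingale.

\begin{lemma}\label{lem:pass}
With $u^\star$ as in Theorem~\ref{th:dual},
\[
v_0\le D_0^{u^\star,w}(0,1)+\EE\ip{\xi}{u-u^\star}+\sum_{t=1}^T\EE[\kappa_t\Delta_t].
\]
\end{lemma}

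\begin{proof}
Write $D_t^\circ=D_t^{u^\star,w}$ and $e_t=v_t-D_t^\circ(\pi_t,\gamma_t)$.
By \eqref{eq:affine},
\[
\chi_t:=(f_t^{u^\star,w})^*(\theta_t)-(f_t^{u,w})^*(\theta_t)
=\sum_i\big(w_{t,i}-\tau_{t,i}(\theta_t)\big)(u_{t,i}-u^\star_{t,i}).
\]
Since $\theta_T=\gamma_T$, we have $e_T=\chi_T$. For $t<T$, the dual solution of
the stage problem is feasible in the supremum that defines
$D_t^\circ(\pi_t,\gamma_t)$, with the same finite reward $g_t$. Hence
\[
e_t\le\chi_t+\sum_jp_j(\D_{t+1}-D^\circ_{t+1})(\pi^j,\gamma^j).
\]
Multiply by $\kappa_t$, apply \eqref{eq:lr}, and use
$\D_{t+1}(\pi_{t+1},\gamma_{t+1})\le v_{t+1}+\Delta_{t+1}$. This gives
\[
\EE[\kappa_te_t]\le\EE[\kappa_t\chi_t]+\EE[\kappa_{t+1}\Delta_{t+1}]
+\EE[\kappa_{t+1}e_{t+1}].
\]
Now sum over $t$. The martingale property gives
$\EE[\kappa_t\chi_t]=\EE[\kappa_T\chi_t]$, and
$\kappa_T\sum_t\chi_t=\ip{\xi}{u-u^\star}$.
\end{proof}

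\subsection{Total depth of the cuts}

The next lemma uses the integral of a Moreau envelope as potential. This is a
functional analogue of the passage to an outer parallel body in the approximation
of convex sets by polytopes \cite{Dud,BI}. Cubes are parallel to the axes, and
$|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:cube}
Let $B\subset\RR^n$ be a cube of side $2$, and let $h_0\ge\dots\ge h_N$ be
functions on $B$ with values in one interval of length $M>0$. Suppose that, for
each $k$ in a set $I\subset[N]$, there are $z_k\in B$ and an affine function
$\ell_k\ge h_k$ with $\|\nabla\ell_k\|_\infty\le M$ and
$s_k:=h_{k-1}(z_k)-\ell_k(z_k)>0$. Then
$\sum_{k\in I}s_k^{1+n/2}\le(9nM)^{1+n/2}$.
\end{lemma}

\begin{proof}
The functions $F_k(z)=\sup_{z'\in B}h_k(z')-\frac M2|z'-z|^2$ are continuous on
$\RR^n$ and nonincreasing in $k$, and $F_0-F_N\le M$. For $k\in I$,
\[
F_k(z)\le\ell_k(z)+\frac{|\nabla\ell_k|^2}{2M},\qquad
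F_{k-1}(z)\ge\ell_k(z_k)+s_k-\frac M2|z_k-z|^2 .
\]
Subtracting, $F_{k-1}(z)-F_k(z)\ge s_k-\frac M2|z-z_k+\nabla\ell_k/M|^2$.
This is at least $s_k/2$ on the cube with center $z_k-\nabla\ell_k/M$ and
half-side $\sqrt{s_k/(nM)}$. As $s_k\le M$, that cube lies in the cube $B'$ of
side $6$ concentric with $B$. Integrating over $B'$ and summing over $k$,
\[
\sum_{k\in I}\frac{s_k}2\Big(\frac{4s_k}{nM}\Big)^{n/2}\le6^nM,
\qquad\text{that is,}\qquad
\sum_{k\in I}s_k^{1+n/2}\le2M(9nM)^{n/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:depth}
In every round and for every $t$, the mean of $\kappa_t\Delta_t$ over the $N$
passes is at most $18(d+1)M(H/N)^{2/(d+3)}$.
\end{lemma}

\begin{proof}
Use the coordinates $\lambda=1/(1+\gamma)$ and $\zeta=\lambda\pi/L$. By
\eqref{eq:state}, the visited states satisfy $\zeta\in[-1,1]^d$ and
$2^{-H}<\lambda\le1$. Multiplied by $\lambda$, the cut of a record becomes the
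affine function
\[
\ell(\zeta,\lambda)=\lambda r+(1-\lambda)b-L\ip{\zeta}{x},\qquad r=f(\mu)\ge0 .
\]
On $[-1,1]^d\times[0,1]$, all these functions are at least $-C-LR$. For the
initial record, $r=\sum_{s\ge t}\sum_iw_{s,i}u_{s,i}\le C$, so its function is at
most $C+T\bar c+LR$. Let $h_k$ be their minimum over $\cP_t$ after $k$ passes of
the round. Since $f$ is fixed during the round, $h_0\ge\dots\ge h_N$, and these
functions take their values in one interval of length $M$.

Suppose that pass $k$ visits $(\zeta,\lambda)$ at time $t$, with $\Delta_t>0$.
Its new cut satisfies
$h_{k-1}(\zeta,\lambda)-\ell(\zeta,\lambda)=\lambda\Delta_t>0$. So
$\ell(\zeta,\lambda)\le C+T\bar c+LR$, and
\[
-T\bar c\le\lambda(r-b)=\ell(\zeta,\lambda)-b+L\ip{\zeta}{x}\le M .
\]
Group these passes according to the integer $l\in[H]$ such that
$2^{-l}<\lambda\le2^{1-l}$. For group $l$, use the coordinates
$(\zeta,2^l\lambda)$ on the cube $B=[-1,1]^d\times[0,2]$. The partial derivatives
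of a new cut in this group are bounded by $LR\le M$ in $\zeta$, and by
$2^{-l}|r-b|\le\lambda|r-b|\le M$ in the last coordinate. Applying
Lemma~\ref{lem:cube} to each group, with $n=d+1$, we get
\[
\sum_{\text{passes}}(\lambda\Delta_t)^{\frac{d+3}2}
\le H\big(9(d+1)M\big)^{\frac{d+3}2}.
\]
Jensen's inequality and $\kappa_t\le2\lambda$ finish the proof.
\end{proof}

\subsection{The outer updates}

We use the regret bound for exponential weights \cite[Theorem~2.2]{CBL}. Let $P$
be a polytope with $n_P$ vertices, and let $z^1,\dots,z^K$ be any vectors such that
each $\ip{z^k}{\cdot}$ has oscillation at most $2C$ on $P$. Then the points
$e^k=\mathrm{EW}_P(\sum_{l<k}z^l)$ satisfy
\[
\frac1K\sum_k\ip{z^k}{e^k-e}\le\frac{\ln n_P}{\eta K}+\frac{\eta C^2}2
\qquad\text{for all }e\in P.
\]
Both $\cU$ and $\cW$ have at most $(m+1)^{T+1}$ vertices. With our $\eta$, the
right-hand side is then at most $\mathrm{Reg}:=C\sqrt{2(T+1)\ln(m+1)/K}$.
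If $C=0$, the left-hand side vanishes and the same bound holds.

The oscillation condition holds for both updates. The entries of $a(q^k)-\hat a^k$
lie in $[-C,C]$. Since $\sum_i\tau_{t,i}(\theta_t)\le\theta_t$, the function
$\ip{\xi}{\cdot}$ maps $\cU$ into $[-C\kappa_T\sum_t\theta_t,\ C\kappa_T]$, an
interval of length $2C$, and this bound on the oscillation passes to the mean
$\hat\xi^k$. As $a$ is linear on $\cU$, we obtain in every run
\begin{equation}\label{eq:regrets}
\max_{t,i}\big(\bar a-a(\bar q)\big)_{t,i}
\le\frac1K\sum_k\ip{w^k}{\hat a^k-a(q^k)}+\mathrm{Reg},
\qquad
\frac1K\sum_k\ip{\hat\xi^k}{u^k-u^\star}\le\mathrm{Reg}.
\end{equation}
The first inequality, the convexity of $\Phi$ and the choice of $q^k$ give
\begin{equation}\label{eq:U}
U\le\frac1K\sum_k\Big(\hat b^k+\ip{w^k}{\hat a^k}-\beta(w^k)\Big)
+\mathrm{Reg}+\nu C .
\end{equation}
For a pass of round $k$, \eqref{eq:minu} gives
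$b+\ip{w^k}{a(\mu)}\le b+f(\mu)=v_0$. Combining this with Lemmas~\ref{lem:pass}
and~\ref{lem:depth},
\[
\EE\big[\hat b^k+\ip{w^k}{\hat a^k}-\beta(w^k)\big]
\le\EE\,\Psi(u^\star,w^k)+\EE\ip{\hat\xi^k}{u^k-u^\star}
+18(d+1)TM\Big(\frac HN\Big)^{\frac2{d+3}} .
\]
By Theorem~\ref{th:dual}(ii), $\Psi(u^\star,w^k)\le v^\star$. Average over $k$,
use the second inequality in \eqref{eq:regrets}, and substitute in \eqref{eq:U}.
This proves \eqref{eq:rate}. With the stated $\nu$, $K$ and $N$, each of its three
terms is at most $\varepsilon/3$, which completes the proof of
Theorem~\ref{th:main}. \qed

\end{document}
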